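# Tree dropout: when weight decay is a KL divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout training minimises an expected loss plus weight decay. It is often read as variational inference, with weight decay standing in for a Kullback–Leibler (KL) divergence. Hron, Matthews and Ghahramani (2018) showed that this reading discards an infinite constant, and that what remains does not bound the evidence. We prove that an objective of the same form can be a valid and nearly tight evidence bound, for neural networks and other non-convex models. The masks are paths in a tree, weight decay pulls towards the random initialisation, and the approximate posterior is averaged over that initialisation. For every training algorithm, the expected weight decay is at least the KL divergence from this average to the prior. At the global optimum, the KL divergence to the exact posterior is at most an $\varepsilon$ fraction of the information gained from the data, plus a prescribed tolerance. For fixed $\varepsilon$, the number of masks is polynomial in a Lipschitz constant of the log likelihood, with no other dependence on the number of weights. The degree of this polynomial is optimal among hierarchical masks up to a factor $\log(1/\varepsilon)$. In contrast, a fixed variational family with the same guarantee needs exponentially many bits of parameters.

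## 1. Introduction

Gal & Ghahramani (2016) observed that the training objective of dropout (Srivastava et al., 2014) resembles a negative evidence lower bound (ELBO). Hron et al. (2018) determined how far the resemblance goes. The dropout distribution has finitely many atoms, so its KL divergence to a Gaussian prior is infinite. Smoothing the atoms and subtracting a divergent constant leaves a quantity they call Quasi-KL (QKL), and it is QKL that weight decay represents.

Two properties of variational inference are lost in the subtraction:

(a) the objective no longer bounds the evidence;

(b) its value no longer controls the distance to the posterior.

Hron et al. leave open whether such an objective yields a sensible approximation, and ask for a general approach to inference by optimisation over singular families. Our main contribution is to recover both (a) and (b) while keeping the form of the objective: an expected loss under binary masks, plus a quadratic penalty which does not depend on the data.

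Write $Z$ for the evidence, $\mathrm P$ for the posterior, and $\mathcal K$ for the KL divergence from the posterior to the prior. Let $J^*$ be the minimum of our objective, and $\bar{\mathrm Q}$ the resulting approximation averaged over the random initialisation. Section 4 proves

$$0\le \mathrm{KL}(\bar{\mathrm Q}\,\|\,\mathrm P)\;\le\; \mathbb E J^*+\log Z\;\le\; 8\varepsilon\mathcal K+\delta \tag{1}$$

with $(2+L^2/\delta)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ masks, where $L$ is an averaged Lipschitz constant of the log likelihood. The second inequality remains true when the global minimiser is replaced by the output of any training algorithm.

Sections 3 and 5 show what such a guarantee requires. No fixed variational family of subexponential description length achieves it, and no hierarchical scheme with the same validity property can reduce the exponent below order $1/\varepsilon$.

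Several earlier methods obtain Bayesian answers from perturbed optimisation. Decay towards random anchors samples the posterior of linear Gaussian models, but not of general ones (Papandreou & Yuille, 2010; Osband et al., 2018; Pearce et al., 2020). A continuum of quadratically coupled, randomly perturbed copies is exact for convex potentials (Parisi & Sourlas, 1979; Albeverio et al., 2020). Repulsive ensembles are justified in the limit of infinitely many members (D'Angelo & Fortuin, 2021). Gumbel perturbations and hashing handle arbitrary discrete models, using random regularisers that are far from convex (Hazan & Jaakkola, 2012; Ermon et al., 2013). To our knowledge, Equation (1) is the first such guarantee for a finite ensemble with a quadratic penalty and a general non-convex likelihood.

## 2. Background

Let $w\in\mathbb R^D$ collect the weights of a model, and let $\ell(w)=-\log p(\boldsymbol Y\mid\boldsymbol X,w)$. We take the prior to be $\pi=\mathcal N(0,I_D)$, to which any Gaussian prior reduces by a change of variables. The evidence, the posterior and the *information gain* are

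$$Z=\int e^{-\ell}\,\mathrm d\pi,\qquad \mathrm{dP}=Z^{-1}e^{-\ell}\,\mathrm d\pi,\qquad \mathcal K=\mathrm{KL}(\mathrm P\,\|\,\pi).$$

Throughout, $\ell$ is real valued, measurable and bounded below. Variational inference rests on the identity

$$\mathbb E_{\mathrm Q}\,\ell+\mathrm{KL}(\mathrm Q\,\|\,\pi)=-\log Z+\mathrm{KL}(\mathrm Q\,\|\,\mathrm P). \tag{2}$$

Taking $\mathrm Q=\mathrm P$ gives $-\log Z=\mathbb E_{\mathrm P}\ell+\mathcal K$. In particular, $\mathcal K\le-\log Z$ when $\ell\ge0$, as in classification.

We call $\ell$ *regular* if it is locally Lipschitz and $\|\nabla\ell\|\le g$ almost everywhere, for a convex function $g$ of polynomial growth. We then set

$$L^2:=\mathbb E\,g(W+\zeta)^2,\qquad W\sim\mathrm P,\quad \zeta\sim\mathcal N(0,I_D)\ \text{independent}. \tag{3}$$

If $\ell$ is globally Lipschitz, $L$ can be taken to be its Lipschitz constant. Feedforward networks with Lipschitz activations and Gaussian or categorical likelihoods are regular.

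The convolutional approach studied by Hron et al. (2018) adds noise $\mathcal N(0,\sigma^2I_D)$ to a distribution with $N$ atoms. The resulting mixture $\mathrm Q$ has entropy at most $\log N$ plus that of the noise. Hence, wherever the atoms are placed,

$$\mathrm{KL}(\mathrm Q\,\|\,\pi)\ge \tfrac D2\left(\log\sigma^{-2}-1+\sigma^2\right)-\log N. \tag{4}$$

This is the divergence which QKL removes. For fixed $\sigma<1$, the right-hand side is proportional to the number of weights unless $N$ is exponential in $D$.

## 3. Fixed approximating families

One could respond to Equation (4) by moving to a richer family, such as full covariance Gaussians, mixtures or normalising flows. The next result shows that none of these gives Equation (1) at subexponential size, whichever objective selects the approximation.

**Proposition 1.** *Let $D$ be sufficiently large, and let $\mathcal Q$ be any set of at most $\exp(2^{D/5})$ distributions on $\mathbb R^D$. There is a $D^2$-Lipschitz $\ell\ge0$ such that every $\mathrm Q\in\mathcal Q$ satisfies*

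$$\mathrm{KL}(\mathrm Q\,\|\,\mathrm P)\ge D/8\ge\mathcal K/3 .$$

Proofs are collected in the appendix. The proposition covers every family which is chosen before seeing the likelihood and whose parameters fit in $2^{D/5}$ bits.

### 3.1. Averaging over the initialisation

Training usually starts from a random initialisation $\xi$. It therefore returns a random member $\mathrm Q_\theta$ of the family, and the average $\bar{\mathrm Q}=\mathbb E\,\mathrm Q_\theta$ can be far more complicated than any member. We sample from $\bar{\mathrm Q}$ by training once and then drawing from $\mathrm Q_\theta$.

Averaging already removes the dimensional term in Equation (4). Take $\xi\sim\mathcal N(0,(1-\sigma^2)I_D)$ and $\mathrm Q_\theta=\mathcal N(\theta,\sigma^2I_D)$. Joint convexity of the KL divergence gives

$$\mathrm{KL}(\bar{\mathrm Q}\,\|\,\pi)\le \frac{\mathbb E\|\theta-\xi\|^2}{2\sigma^2},$$

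a penalty familiar from priors centred at the initialisation (Dziugaite & Roy, 2017).

This bound is very loose when $\sigma$ is small: it overcharges a constant shift by the factor $\sigma^{-2}$. The coefficient cannot simply be lowered, because training may adapt $\theta$ to $\xi$ and undo its randomness. We prevent such adaptation by sharing each displacement among many independently initialised vectors, at every scale between $\sigma$ and $1$.

## 4. Tree dropout

Fix $\varepsilon\in(0,1/6]$ and an integer $T\ge1$. Define

$$k=\lceil\varepsilon^{-2}\rceil,\qquad s_l=(1+\varepsilon)^{-l}\ \ (0\le l\le T),\qquad s_{T+1}=0,\qquad h_l=s_{l-1}-s_l,\qquad \sigma^2=s_T .$$

Thus $h_l=\varepsilon s_l$ for $1\le l\le T$, $h_{T+1}=\sigma^2$, and the $h_l$ sum to one.

Consider the complete $k$-ary tree of depth $T$, and write $|v|$ for the depth of a node $v$. Each node carries a trainable vector $\theta_v\in\mathbb R^D$. Its initial value is $\xi_v\sim\mathcal N(0,h_{|v|}I_D)$, drawn independently, except that $\xi_v=0$ at the root.

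A mask keeps the nodes of a uniformly random path $v_0,\dots,v_T$ from the root to a leaf, and drops all others. Node $v$ is thus kept with probability $p_v=k^{-|v|}$. We let $\mathrm Q_\theta$ be the distribution of

$$w=\theta_{v_0}+\dots+\theta_{v_T}+\sigma\zeta,\qquad \zeta\sim\mathcal N(0,I_D). \tag{5}$$

The *tree dropout* objective is

$$J(\theta;\xi)=\mathbb E_{\mathrm Q_\theta}\ell+\Omega(\theta;\xi),\qquad \Omega(\theta;\xi)=(1+6\varepsilon)\sum_v\frac{p_v}{2h_{|v|+1}}\|\theta_v-\xi_v\|^2 . \tag{6}$$

As in ordinary dropout, the decay of each vector is weighted by its keep probability. One mask and one minibatch give an unbiased gradient estimate, which involves only $T+1$ of the vectors.

A *training rule* is any random $\theta$ jointly distributed with $\xi$. It may depend on the data, on all of $\xi$, and on further randomness. The path and $\zeta$ in Equation (5) are drawn independently of $(\theta,\xi)$. We write $\bar{\mathrm Q}=\mathbb E\,\mathrm Q_\theta$, with the data held fixed.

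### 4.1. Weight decay bounds the KL divergence

**Theorem 2.** *In every dimension $D$, every training rule satisfies*

$$\mathrm{KL}(\bar{\mathrm Q}\,\|\,\pi)\le\mathbb E\,\Omega(\theta;\xi). \tag{7}$$

*Consequently, for every $\ell$,*

$$\mathbb E\,J(\theta;\xi)\ge-\log Z+\mathrm{KL}(\bar{\mathrm Q}\,\|\,\mathrm P). \tag{8}$$

Equation (7) has no additive constant, although each individual $\mathrm Q_\theta$ obeys Equation (4). It applies to stochastic gradient descent stopped at any time. It also allows $\mathbb E\,\Omega$ to replace the KL term in a PAC-Bayes bound for $\bar{\mathrm Q}$.

Suppose that $\theta_v$ depended only on the initial values at $v$ and its ancestors. Equation (7) would then be a discrete version of the classical bound on entropy by the energy of an adapted drift (Föllmer, 1985; Boué & Dupuis, 1998; Lehec, 2013). That bound underlies variational inference with learned drifts (Tzen & Raginsky, 2019). An optimiser, however, sees the whole tree, and so anticipates the noise. Standard analyses of sampled scenario trees control this effect by making the branching number grow with the dimension (Shapiro, 2006).

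Our proof instead bounds how much information a smoothed displacement carries about a typical descendant. This step uses ideas from information-theoretic generalisation bounds (Xu & Raginsky, 2017; Asadi et al., 2018; Bu et al., 2020; Neu et al., 2021). We then convert part of each level's initialisation into smoothing noise for the levels above it. As a result, $k$ depends on neither $D$ nor $\sigma$.

### 4.2. The bound is nearly tight

Let $J^*(\xi)=\min_\theta J(\theta;\xi)$. For regular $\ell$, the objective is jointly continuous and coercive in $\theta$, so a measurable minimiser exists.

**Theorem 3.** *For every regular $\ell$,*

$$\mathbb E\,J^*\le-\log Z+8\varepsilon\mathcal K+\sigma^2L^2 .$$

The proof delays the optimal drift of Föllmer (1985) until the next level of the tree. On a geometric time grid, as used for diffusion models by Benton et al. (2024), the delay multiplies the energy by at most $1+\varepsilon$. Theorems 2 and 3 together give our main conclusion.

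**Corollary 4.** *Let $\ell$ be regular, $\delta>0$, and $T=\lceil\log(2+L^2/\delta)/\log(1+\varepsilon)\rceil$. The tree has at most*

$$(2+L^2/\delta)^{C\varepsilon^{-1}\log(1/\varepsilon)}$$

*nodes, where $C$ is a universal constant, and every measurable minimiser satisfies Equation (1). If $\ell\ge0$, then also*

$$-\log Z\;\le\;\mathbb E\,J^*\;\le\;(1+8\varepsilon)(-\log Z)+\delta .$$

Any upper bound on $L$ may be used in choosing $T$. The posterior may have arbitrarily many modes, and we assume no mixing or isoperimetric property. A training rule whose expected objective exceeds the optimum by $\gamma$ adds $\gamma$ to the upper bounds.

The optimal value concentrates, so its expectation is well represented by a single initialisation.

**Proposition 5.** *Let $\ell$ be regular and $\theta^*$ a measurable minimiser. Then $\operatorname{Var}J^*\le5\varepsilon^2\,\mathbb E\,\Omega(\theta^*;\xi)$. If $\ell\ge0$, this is at most $5\varepsilon^2\,\mathbb E J^*$.*

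### 4.3. Wide networks

Consider the network $f_w(x)=M^{-1/2}\sum_{j=1}^Ma_j\phi(b_j^\top x)$, where $\phi$ is 1-Lipschitz and $\phi(0)=0$. Let $\ell$ be the logistic loss on $n$ inputs in the unit ball of $\mathbb R^d$, so that $D=M(d+1)$.

We may take $g(w)=n\|w\|/\sqrt M$. Since $\mathbb E_\pi f_w(x)^2\le1$, Jensen's inequality gives $\mathcal K\le-\log Z\le\mathbb E_\pi\ell\le2n$. Talagrand's inequality, stated in Appendix B, then gives $\mathbb E_{\mathrm P}\|w\|^2\le2D+8n$. Hence

$$L^2\le n^2(3d+3+8n).$$

For fixed $\varepsilon$ and $\delta$, one tree of size polynomial in $n$ and $d$ therefore serves all widths. Choosing $\varepsilon$ of order $\delta/n$ gives a larger tree, still independent of $M$, for which $\mathrm{KL}(\bar{\mathrm Q}\,\|\,\mathrm P)\le2\delta$. By comparison, for odd activations the optimal mean-field approximation reverts to the prior predictive distribution as $M\to\infty$ (Coker et al., 2022).

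## 5. The size of the tree

The exponent in Corollary 4 grows as $\varepsilon\to0$. To see that this is not an artefact of our choice of constants, we now let all of them vary.

A *hierarchical scheme* uses a rooted tree of depth $T$ in which all nodes of a given depth $l<T$ have the same number of children, at least two. The initial values are independent, $\xi_v\sim\mathcal N(0,a_{|v|}I_D)$, and the weights are drawn by Equation (5). The penalty is

$$\Omega(\theta;\xi)=\sum_v\frac{p_v}{2c_{|v|}}\|\theta_v-\xi_v\|^2 ,$$

where $p_v$ is again the keep probability. The numbers $a_l,c_l,\sigma\ge0$ are arbitrary, with $c_l=0$ meaning that level $l$ is frozen. We call the scheme *valid* if Equation (7) holds in every dimension for every training rule.

**Theorem 6.** *Consider a valid hierarchical scheme with $N$ nodes. For $D=1$ and $\ell(w)=\beta w^2/2$ with $\beta>0$, every training rule satisfies*

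$$\mathbb E\,J+\log Z\ge\frac{\log^2(1+\beta)}{4(2+\log_2N)} .$$

*In particular, if $\log(1+\beta)\ge2/\varepsilon$ and $\mathbb E J+\log Z\le\varepsilon\mathcal K+1$, then $N\ge\frac14(1+\beta)^{1/(6\varepsilon)}$.*

Here $L^2\le2\beta^2$. The exponent in Corollary 4 is thus optimal within this class up to a factor of order $\log(1/\varepsilon)$.

## 6. Conclusion

An expected loss under binary masks plus weight decay can be a true evidence bound. It can also approximate a general Bayesian neural network posterior to within any fixed fraction of the information gain. The necessary changes to dropout are nested masks, decay towards a random initialisation, and a small amount of Gaussian noise. Once the approximation is averaged over the initialisation, no divergent constant has to be removed.

These results concern the objective and its minimisers. Theorem 2 holds for any optimiser, but we do not show that the optimum in Theorem 3 can be found efficiently, and our constants give trees far too large for practical use. The results also do not justify ordinary Bernoulli dropout, which falls under Proposition 1. We leave open whether the factor $\log(1/\varepsilon)$ can be removed, and whether a non-hierarchical quadratic coupling can have size polynomial in $1/\varepsilon$.

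# Appendix

## A. Proofs for Section 3

*An inequality used here and in Appendix C:* for any event $E$, data processing gives

$$\mathrm{KL}(\mu\,\|\,\nu)\ge\mu(E)\log\frac1{\nu(E)}-\log2 . \tag{9}$$

*Proof of Proposition 1.* Put $p=2^{-D/2}$. Partition $\mathbb R^D$ into orthants $O_b$, $b\in\{\pm1\}^D$, each of prior mass $p^2$. The core $O_b^\circ=\{w:b_iw_i\ge1/D\text{ for all }i\}$ has prior mass at least $p^2(1-0.8/D)^D\ge p^2/5$.

Form a random set $A\subset\{\pm1\}^D$ by including each $b$ independently with probability $p$. By Chebyshev's inequality, $|A|\ge1/(2p)$ with probability tending to one.

For $\mathrm Q\in\mathcal Q$, call $b$ *heavy* if $\mathrm Q(O_b)\ge\sqrt p$. There are at most $p^{-1/2}$ heavy indices. Let $S_{\mathrm Q}$ be the sum of $\mathrm Q(O_b)$ over those $b\in A$ which are not heavy. Since $e^x-1\le2x$ on $[0,1]$,

$$\mathbb E\exp(S_{\mathrm Q}/\sqrt p)\le\exp(2\sqrt p)\le e^2 .$$

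Hence $\mathbb P(S_{\mathrm Q}\ge1/4)\le\exp(2-2^{D/4}/4)$. By a union bound, for large $D$ we can fix $A$ with $|A|\ge1/(2p)$ and $S_{\mathrm Q}<1/4$ for all $\mathrm Q\in\mathcal Q$.

Define

$$\ell(w)=D\min\Big\{1,\;D\operatorname{dist}\Big(w,\bigcup_{b\in A}O_b^\circ\Big)\Big\}.$$

This function is $D^2$-Lipschitz, vanishes on the selected cores, and equals $D$ outside the selected orthants. Thus $Z\ge p/10$, and for large $D$,

$$\mathcal K\le-\log Z\le\tfrac D2\log2+\log10\le3D/8 .$$

Each orthant has posterior mass at most $p^2/Z\le10p$. The unselected orthants together have posterior mass at most $e^{-D}/Z\le10p$.

Given $\mathrm Q\in\mathcal Q$, let $E$ be the union of the unselected orthants and the heavy ones. Then $\mathrm Q(E)\ge3/4$ and $\mathrm P(E)\le20\sqrt p$. By Equation (9),

$$\mathrm{KL}(\mathrm Q\,\|\,\mathrm P)\ge\tfrac34\left(\tfrac D4\log2-\log20\right)-\log2 .$$

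This exceeds $D/8$ for large $D$, because $\frac3{16}\log2>\frac18$. □

## B. Proofs for Section 4

*Notation and standard results.* For bounded continuous $\varphi$ and $a,t>0$, define

$$H_t\varphi(x)=\mathbb E\,\varphi(x+\sqrt t\,\zeta),\qquad H_t^a\varphi=\tfrac1a\log H_te^{a\varphi}.$$

Both functions are again bounded and continuous. We have $H_tH_{t'}=H_{t+t'}$ and $H^a_tH^a_{t'}=H^a_{t+t'}$. Jensen's inequality gives $H_t\varphi\le H^a_t\varphi$.

The Donsker–Varadhan formula states that

$$\mathrm{KL}(\mu\,\|\,\nu)=\sup_\varphi\{\mathbb E_\mu\varphi-\log\mathbb E_\nu e^\varphi\}, \tag{10}$$

where $\varphi$ ranges over bounded continuous functions.

Talagrand's (1996) inequality states that any $\nu$ admits a coupling $U\sim\nu$, $V\sim\mathcal N(0,tI_D)$ with

$$\mathbb E\|U-V\|^2\le2t\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,tI_D)).$$

Mutual information is denoted by $\mathrm I(\cdot\,;\cdot)$. For a training rule and the random path $v_0,\dots,v_T$, we write

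$$\Delta_v=\theta_v-\xi_v,\qquad m_l=\mathbb E\|\Delta_{v_l}\|^2,\qquad Y_l=\sum_{j\le l}\theta_{v_j},\qquad X_l=Y_l-\Delta_{v_l}.$$

Then $X_0=0$, $X_l=Y_{l-1}+\xi_{v_l}$ for $l\ge1$, and

$$\mathbb E\,\Omega=(1+6\varepsilon)\,\mathcal E,\qquad \mathcal E:=\sum_{l=0}^T\frac{m_l}{2h_{l+1}} .$$

### B.1. Validity

*Proof of Theorem 2.* We may assume $\mathcal E<\infty$. Fix a bounded continuous $\varphi$. For $0\le l\le T$, set

$$\varphi_l=H^1_{(1-\varepsilon)s_l}\varphi,\qquad F_l=H_{\varepsilon s_l}\varphi_l .$$

We bound $\mathbb E_{\bar{\mathrm Q}}\varphi$ by moving from the leaves to the root, using Lemmas 7 and 8 below.

At the leaves, Lemma 7 with $t=s_T=h_{T+1}$ gives

$$\mathbb E_{\bar{\mathrm Q}}\varphi=\mathbb E\,H_{s_T}\varphi(Y_T)\le\mathbb E\,H^\varepsilon_{s_T}\varphi(X_T+\Delta_{v_T})\le\mathbb E\,F_T(X_T)+\frac{m_T}{2(1-2\varepsilon)h_{T+1}} . \tag{11}$$

Now let $1\le l\le T$. Since $\varepsilon s_l=h_l$, Lemma 8 applied to $\varphi_l$ gives

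$$\mathbb E\,F_l(X_l)\le\mathbb E\,H_{\varepsilon s_l}H^\varepsilon_{h_l}\varphi_l(Y_{l-1})+\frac{R_l}\varepsilon,\qquad R_l:=\sum_{j<l}\Big(\frac2k\Big)^{l-j}\frac{m_j}{2h_l}.$$

Write $Y_{l-1}=X_{l-1}+\Delta_{v_{l-1}}$ and apply Lemma 7 with $t=h_l$, pointwise inside the average $H_{\varepsilon s_l}$. Because $s_l+h_l=s_{l-1}$,

$$H_{\varepsilon s_l}H_{\varepsilon h_l}H^1_{(1-\varepsilon)h_l}\varphi_l=F_{l-1}.$$

Therefore

$$\mathbb E\,F_l(X_l)\le\mathbb E\,F_{l-1}(X_{l-1})+\frac{m_{l-1}}{2(1-2\varepsilon)h_l}+\frac{R_l}\varepsilon . \tag{12}$$

At the root, $F_0(0)=H_\varepsilon H^1_{1-\varepsilon}\varphi(0)\le H^1_1\varphi(0)=\log\mathbb E_\pi e^\varphi$.

It remains to sum the errors. For $j<l\le T$ we have $h_{j+1}/h_l=(1+\varepsilon)^{l-j-1}$. Since $k\ge36$,

$$\sum_{l=1}^TR_l\le\mathcal E\sum_{i\ge1}\Big(\frac2k\Big)^i(1+\varepsilon)^{i-1}=\frac{2\mathcal E}{k-2(1+\varepsilon)}\le\frac{3\mathcal E}k\le3\varepsilon^2\mathcal E .$$

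Moreover, $(1-2\varepsilon)^{-1}\le1+3\varepsilon$ for $\varepsilon\le1/6$. Combining Equation (11) with Equation (12) for all $l$ yields

$$\mathbb E_{\bar{\mathrm Q}}\varphi-\log\mathbb E_\pi e^\varphi\le(1+6\varepsilon)\mathcal E=\mathbb E\,\Omega .$$

Taking the supremum over $\varphi$ proves Equation (7). Equation (8) follows from Equation (2) applied to $\bar{\mathrm Q}$. □

#### Auxiliary lemmas

**Lemma 7.** *For bounded continuous $\varphi$, $t>0$ and $x,\Delta\in\mathbb R^D$,*

$$H^\varepsilon_t\varphi(x+\Delta)\le H_{\varepsilon t}H^1_{(1-\varepsilon)t}\varphi(x)+\frac{\|\Delta\|^2}{2(1-2\varepsilon)t}.$$

*Proof of Lemma 7.* We first recall the Gaussian case of the Harnack inequality of Wang (1997): for $0<a<b$ and $\tau>0$,

$$H^a_\tau\varphi(x+\Delta)\le H^b_\tau\varphi(x)+\frac{\|\Delta\|^2}{2\tau(b-a)} . \tag{13}$$

To verify it, let $\Gamma=\exp(\Delta^\top\zeta/\sqrt\tau-\|\Delta\|^2/(2\tau))$, so that

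$$H_\tau e^{a\varphi}(x+\Delta)=\mathbb E\big[\Gamma\,e^{a\varphi(x+\sqrt\tau\zeta)}\big].$$

Apply Hölder's inequality with exponents $q=b/(b-a)$ and $b/a$, and use $\log\|\Gamma\|_q=(q-1)\|\Delta\|^2/(2\tau)$. Taking logarithms and dividing by $a$ gives Equation (13).

Now put $t_1=\varepsilon t$, $t_2=(1-\varepsilon)t$, $b=\varepsilon/(1-\varepsilon)$, $y=x+\Delta$ and $\psi=H^\varepsilon_{t_2}\varphi$. Let $\nu$ have density proportional to $e^{\varepsilon\psi(y+\cdot)}$ with respect to $\mathcal N(0,t_1I_D)$, and let $(U,V)$ be Talagrand's coupling. Then

$$H^\varepsilon_t\varphi(y)=H^\varepsilon_{t_1}\psi(y)=\mathbb E\,\psi(y+U)-\frac{\mathrm{KL}(\nu\,\|\,\mathcal N(0,t_1I_D))}\varepsilon\le\mathbb E\Big[\psi(y+U)-\frac{\|U-V\|^2}{2\varepsilon t_1}\Big].$$

Since $t_2(b-\varepsilon)=\varepsilon t_1$, Equation (13) bounds the quantity in brackets by $H^b_{t_2}\varphi(y+V)$. Since $t_2(1-b)=(1-2\varepsilon)t$, a second application gives

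$$H^b_{t_2}\varphi(y+V)\le H^1_{t_2}\varphi(x+V)+\frac{\|\Delta\|^2}{2(1-2\varepsilon)t}.$$

Averaging over $V\sim\mathcal N(0,t_1I_D)$ proves the lemma. □

**Lemma 8.** *For $1\le l\le T$ and bounded continuous $\psi$,*

$$\mathbb E\,H_{h_l}\psi(Y_{l-1}+\xi_{v_l})\le\mathbb E\,H_{h_l}H^\varepsilon_{h_l}\psi(Y_{l-1})+\frac1\varepsilon\sum_{j<l}\Big(\frac2k\Big)^{l-j}\frac{m_j}{2h_l}.$$

*Proof of Lemma 8.* Take independent vectors $\eta_j\sim\mathcal N(0,2^{j-l}h_lI_D)$ for $0\le j<l$, and $\eta'\sim\mathcal N(0,2^{-l}h_lI_D)$, all independent of $(\theta,\xi)$. Their sum has distribution $\mathcal N(0,h_lI_D)$. For $|u|<l$, define the smoothed displacement $\widetilde\Delta_u=\Delta_u+\eta_{|u|}$.

For a node $u$ with $|u|\le l$, let $\Xi_u$ collect the initial values at depth $l$ in the subtree rooted at $u$. Also let

$$\mathcal U_u=\Big(\eta',\ (\xi_a)_{|a|<l},\ (\widetilde\Delta_a)_{a\text{ a strict ancestor of }u}\Big),\qquad A_j=k^{-j}\sum_{|u|=j}\mathrm I(\Xi_u;\mathcal U_u).$$

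By independence, $A_0=0$.

Fix $u$ at depth $j<l$. All children $c$ of $u$ have $\mathcal U_c=(\mathcal U_u,\widetilde\Delta_u)$, and the $\Xi_c$ are independent. The chain rule therefore gives

$$\sum_c\mathrm I(\Xi_c;\mathcal U_c)\le\mathrm I(\Xi_u;\mathcal U_u,\widetilde\Delta_u)=\mathrm I(\Xi_u;\mathcal U_u)+\mathrm I(\Xi_u;\widetilde\Delta_u\mid\mathcal U_u).$$

The last term is at most the expected KL divergence from the conditional law of $\widetilde\Delta_u$ given $(\Xi_u,\mathcal U_u)$ to the law of $\eta_j$. The vector $\eta_j$ is independent of $(\Delta_u,\Xi_u,\mathcal U_u)$. Convexity thus bounds this divergence by $2^{l-j}\,\mathbb E\|\Delta_u\|^2/(2h_l)$.

Averaging over $u$ and iterating,

$$kA_{j+1}\le A_j+2^{l-j}\frac{m_j}{2h_l},\qquad\text{so}\qquad A_l\le\sum_{j<l}\Big(\frac2k\Big)^{l-j}\frac{m_j}{2h_l}.$$

Finally, fix $v$ at depth $l$, so that $\Xi_v=\xi_v$. Let

$$\widetilde Y_v=\eta'+\sum_{a\text{ a strict ancestor of }v}(\xi_a+\widetilde\Delta_a),$$

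which is a function of $\mathcal U_v$. Apply Equation (10) to the conditional law of $\xi_v$ given $\mathcal U_v$, with reference measure $\mathcal N(0,h_lI_D)$ and test function $\varepsilon\psi(\widetilde Y_v+\cdot)$. Taking expectations,

$$\mathbb E\,\psi(\widetilde Y_v+\xi_v)\le\mathbb E\,H^\varepsilon_{h_l}\psi(\widetilde Y_v)+\frac1\varepsilon\,\mathrm I(\xi_v;\mathcal U_v).$$

Now average over $v$. The claim follows because $\widetilde Y_{v_l}$ equals $Y_{l-1}$ plus a $\mathcal N(0,h_lI_D)$ vector independent of $(Y_{l-1},\xi_{v_l})$. □

### B.2. Tightness

We use the following representation (Föllmer, 1985; Lehec, 2013). Let $(W_t)_{0\le t\le1}$ be the coordinate process under Wiener measure reweighted by $e^{-\ell(W_1)}/Z$, with natural filtration $(\mathcal F_t)$. Put $u_t=\nabla\log H_{1-t}e^{-\ell}(W_t)$. Then $W_1\sim\mathrm P$, the process $B_t=W_t-\int_0^tu_\tau\,\mathrm d\tau$ is an $(\mathcal F_t)$-Brownian motion, and

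$$\mathcal K=\tfrac12\,\mathbb E\int_0^1\|u_t\|^2\,\mathrm dt .$$

*Proof of Theorem 3.* Regularity permits differentiation under the Gaussian integral, which gives $u_t=-\mathbb E[\nabla\ell(W_1)\mid\mathcal F_t]$. Hence $u$ is a square integrable martingale, and $\rho(t):=\mathbb E\|u_t\|^2$ is non-decreasing. Since $g^2$ is convex, $\rho(1)\le\mathbb E\,g(W_1)^2\le L^2$. Integration by parts gives

$$2\mathcal K=\rho(0)+\int_0^1(1-t)\,\mathrm d\rho(t). \tag{14}$$

Put $t_l=1-s_l$ for $0\le l\le T+1$, and define

$$d_0=u_0,\qquad d_l=\int_{t_{l-1}}^{t_l}(1-t)\,\mathrm du_t\quad(1\le l\le T+1).$$

The vector $d_0$ is deterministic, and the other $d_l$ are martingale differences. They are therefore orthogonal in mean square, and

$$\sum_{l=0}^{T+1}d_l=\int_0^1u_t\,\mathrm dt,\qquad \mathbb E\|d_l\|^2=\int_{t_{l-1}}^{t_l}(1-t)^2\,\mathrm d\rho(t)\quad(l\ge1).$$

For $l\le T$, we have $1-t\le(1+\varepsilon)s_l$ on $[t_{l-1},t_l]$. On the last interval, $1-t\le\sigma^2$. Using Equation (14),

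$$\sum_{l=0}^T\frac{\mathbb E\|d_l\|^2}{2s_l}\le(1+\varepsilon)\mathcal K,\qquad \mathbb E\|d_{T+1}\|^2\le\sigma^4L^2 . \tag{15}$$

We next construct a training rule. Run $k$ independent copies of the process up to time $t_1$. Continue each copy up to $t_2$ in $k$ conditionally independent ways, and so on up to $t_T$. A node $v$ at depth $l$ then carries a trajectory on $[0,t_l]$. Along this trajectory, set

$$\xi_v=B_{t_l}-B_{t_{l-1}}\quad(l\ge1),\qquad \Delta_v=h_{l+1}\sum_{j\le l}\frac{d_j}{s_j}\quad(l\ge0).$$

Given all previously generated trajectories, each new $\xi_v$ has law $\mathcal N(0,h_lI_D)$. The initial values thus have the required joint distribution, and $\theta=\xi+\Delta$ is a training rule.

Since $\sum_{l=j}^Th_{l+1}=s_j$, orthogonality and Equation (15) give

$$\mathcal E=\frac12\sum_{l=0}^Th_{l+1}\sum_{j\le l}\frac{\mathbb E\|d_j\|^2}{s_j^2}=\sum_{j=0}^T\frac{\mathbb E\|d_j\|^2}{2s_j}\le(1+\varepsilon)\mathcal K .$$

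Therefore $\mathbb E\,\Omega\le(1+6\varepsilon)(1+\varepsilon)\mathcal K\le(1+8\varepsilon)\mathcal K$.

The same identity shows that the displacements along a path sum to $\sum_{j\le T}d_j$. Hence $\bar{\mathrm Q}$ is the law of

$$\widehat W:=W_1-d_{T+1}=\mathbb E[W_1\mid\mathcal F_{t_T}]+(B_1-B_{t_T}).$$

Take standard Gaussian vectors $\zeta',\zeta''$, independent of each other and of the process. Then $\widehat W$ has the same law as

$$\mathbb E\big[W_1+\sigma\zeta'+\sqrt{1-\sigma^2}\,\zeta''\;\big|\;\mathcal F_{t_T},\zeta'\big].$$

Jensen's inequality and Equation (3) give $\mathbb E\,g(\widehat W)^2\le L^2$. By convexity of $g$ along the segment from $W_1$ to $\widehat W$, and then by the Cauchy–Schwarz inequality and Equation (15),

$$\mathbb E\,\ell(\widehat W)-\mathbb E\,\ell(W_1)\le\mathbb E\Big[\|d_{T+1}\|\,\frac{g(\widehat W)+g(W_1)}2\Big]\le\sigma^2L^2 .$$

Our training rule therefore has

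$$\mathbb E\,J\le\mathbb E_{\mathrm P}\ell+(1+8\varepsilon)\mathcal K+\sigma^2L^2=-\log Z+8\varepsilon\mathcal K+\sigma^2L^2 .$$

The theorem follows because $J^*(\xi)\le J(\theta;\xi)$. □

*Proof of Corollary 4.* The choice of $T$ gives $\sigma^2L^2\le\delta$, so Theorems 2 and 3 imply Equation (1). The tree has at most $2k^T$ nodes, where $k\le2\varepsilon^{-2}$ and $T=O(\varepsilon^{-1}\log(2+L^2/\delta))$. For the last claim, use $\mathcal K\le-\log Z$. □

*Proof of Proposition 5.* The first term of $J$ does not involve $\xi$. Thus $J^*$ is a finite infimum of quadratics in $\xi$ with a common Hessian, and is locally Lipschitz. It is square integrable because $\inf\ell\le J^*(\xi)\le J(\xi;\xi)$. Wherever $J^*$ is differentiable, its gradient agrees with that of a minimising quadratic:

$$\nabla_{\xi_v}J^*=(1+6\varepsilon)\frac{p_v}{h_{|v|+1}}(\xi_v-\theta_v^*).$$

Away from the root, $p_v\le\varepsilon^2$ and $h_{|v|}/h_{|v|+1}\le1+\varepsilon$. The Gaussian Poincaré inequality gives

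$$\operatorname{Var}J^*\le\sum_{|v|\ge1}h_{|v|}\,\mathbb E\|\nabla_{\xi_v}J^*\|^2\le2(1+6\varepsilon)(1+\varepsilon)\varepsilon^2\,\mathbb E\,\Omega\le5\varepsilon^2\,\mathbb E\,\Omega .$$

If $\ell\ge0$, then $\Omega(\theta^*;\xi)\le J^*$. □

## C. Proofs for Section 5

*Notation.* For a leaf $z$, let $G(z)$ be the sum of the initial values on the path to $z$. For a node $u$ at depth $j$, let $\bar G_u$ be the average of $G(z)$ over the leaves below $u$. Then $\bar G_u\sim\mathcal N(0,q_jI_D)$, where $q_j$ does not depend on $D$. Put $q_{-1}=0$ and $r_j=\sum_{l\ge j}c_l$.

*Proof of Theorem 6.* Equip functions on the leaves with the $\mathrm L^2$ norm of the uniform distribution. Let $E_j$ be conditional expectation given the ancestor at depth $j$. Set $E_{-1}=0$ and $\Pi_j=E_j-E_{j-1}$. The $\Pi_j$ are mutually orthogonal projections summing to the identity, and $\mathbb E\|\Pi_jG\|^2=q_j-q_{j-1}$.

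Regard the displacements at depth $l$ as a function $\Delta_l$ in the range of $E_l$, and let $\Delta=\sum_l\Delta_l$. Then $\Pi_j\Delta=\sum_{l\ge j}\Pi_j\Delta_l$. By the Cauchy–Schwarz inequality,

$$2\Omega=\sum_l\frac{\|\Delta_l\|^2}{c_l}\ge\sum_j\frac{\|\Pi_j\Delta\|^2}{r_j},$$

with the convention $0/0=0$ for frozen levels. Minimising separately over each $\Pi_j\Delta$,

$$2J\ge\beta\sigma^2+\sum_{j=0}^T\Big(\beta\|\Pi_j(G+\Delta)\|^2+\frac{\|\Pi_j\Delta\|^2}{r_j}\Big)\ge\beta\sigma^2+\sum_{j=0}^T\frac{\beta\|\Pi_jG\|^2}{1+\beta r_j}.$$

Define $x_j=1+\beta(1-q_j)$ for $-1\le j\le T$, and $x_{T+1}=1$. Lemma 9 below gives $1+\beta r_j\le x_j$ and $x_T=1+\beta\sigma^2$. With $\Lambda=\log(1+\beta)$, the inequality of arithmetic and geometric means yields

$$2\,\mathbb E\,J\ge\sum_{j=0}^{T+1}\Big(\frac{x_{j-1}}{x_j}-1\Big)\ge(T+2)\big(e^{\Lambda/(T+2)}-1\big)\ge\Lambda+\frac{\Lambda^2}{2(T+2)}.$$

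The first claim follows from $-\log Z=\Lambda/2$ and $T\le\log_2N$.

For the second claim, $\mathcal K\le\Lambda/2$ and $\Lambda\ge2/\varepsilon$ imply $\varepsilon\mathcal K+1\le\varepsilon\Lambda$. Hence $2+\log_2N\ge\Lambda/(4\varepsilon)$, and it remains to note that $(\log2)/4>1/6$. □

**Lemma 9.** *A valid hierarchical scheme satisfies $q_T+\sigma^2=1$, and $q_j+r_j\le1$ for $0\le j\le T$.*

*Proof of Lemma 9.* The rule $\theta=\xi$ has zero penalty. Validity forces $\bar{\mathrm Q}=\pi$ for this rule, which is the first claim.

Fix $j$ and $\tau>0$, and abbreviate $q=q_j$, $r=r_j$ and $\omega=\sqrt{2\log D}$. For each node $u$ at depth $j$, let $i(u)$ be the first index at which the coordinates of $\bar G_u$ attain their maximum. Displace each node at depth $l\ge j$ in the subtree of $u$ by $c_l\tau\omega\,e_{i(u)}$, where $e_i$ is the $i$th basis vector. Leave the other nodes unchanged. This rule has penalty $\tau^2r\log D$.

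For a leaf $z$ below $u$, symmetry gives $\operatorname{Cov}(G(z),\bar G_u)=qI_D$. The Gaussian vector $G(z)+\sigma\zeta-\bar G_u$ is therefore independent of $\bar G_u$, with covariance $(1-q)I_D$. The maximum of $D$ independent standard normal variables is $(1+o(1))\omega$ in probability. Hence, as $D\to\infty$,

$$w_{i(v_j)}/\omega\to\sqrt q+\tau r\quad\text{in probability}.$$

For any $a$ with $1<a<\sqrt q+\tau r$, the event $\{\max_iw_i\ge a\omega\}$ has probability tending to one under $\bar{\mathrm Q}$. Under $\pi$, its probability is at most $D^{1-a^2}$. Equations (7) and (9) give $a^2-1\le\tau^2r$. Thus

$$(\sqrt q+\tau r)^2-1\le\tau^2r ,$$

and this also holds trivially when $\sqrt q+\tau r\le1$.

If $q>0$, choosing $\tau=1/\sqrt q$ gives $(q+r)^2\le q+r$. If $q=0$, letting $\tau\to\infty$ gives $r^2\le r$. In both cases $q+r\le1$. □
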